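\documentclass[11pt,oneside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,indentfirst}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}{\indent Proposition}[section]
\newtheorem{definition}{\indent Definition}[section]
\newtheorem{example}{\indent Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\mb}{\mathbf}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
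\newcommand{\X}{\mathbf{X}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bvt}{\boldsymbol{\vartheta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\beps}{\boldsymbol{\varepsilon}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of Asymptotic Normality for the\\
Additive Matrix Integer-Valued Autoregressive Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}:
The additive matrix integer-valued autoregressive (Add-MINAR) model of Cui, Hu and Guo describes a matrix of counts through row, column and own-lag effects. Their main theorem, formulated through Lagrange multipliers, asserts the joint asymptotic normality of an iterative conditional least squares estimator. This paper gives a short proof of that theorem in a corrected form. A correction cannot be avoided, because the printed conclusion is true only when all autoregressive coefficients vanish. The unconditional error covariance in the printed formula has to be replaced by the conditional one, and the resulting expectation has to be finite. This moment condition is automatic for the Poisson innovations with which the model is defined, and we show that it is necessary in general. The proof consists of one linear inequality for moments and one ordinary least squares identity. It uses no multipliers and no theory of branching processes, and the only limit theorems it quotes are the ergodic theorem and the martingale central limit theorem. The projection estimator is covered by the same argument.

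\section{Introduction}

Autoregressions for counts are built from the thinning operation of \citet{Steutel1979}, which replaces the product of a coefficient and a count by a random sum. The scalar model of \citet{AlOsh1987} and the vector model of \citet{Latour1997} arise in this way. Their conditional mean is linear in the past, so least squares is a natural method of estimation. Their conditional variance also grows with the past counts, and this affects the limit law of the estimators, as is already visible in \citet[Section~5]{Klimko1978}.

For matrices of counts, \citet{Cui2026}, henceforth CHG, combined thinning with the additive structure of \citet{Zhang2024} and obtained the Add-MINAR model. They proposed a projection estimator (PROJ) and an iterative conditional least squares estimator (ICLSE). Two of the coefficient matrices must have zero diagonals, and the ICLSE enforces this by Lagrange multipliers. The main result, CHG's Theorem~4.3, gives a joint normal limit for the ICLSE. Its covariance is written in terms of several auxiliary matrices that stem from the multipliers.

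The closest earlier results concern the unrestricted vector model. \citet[Theorem~3.5]{Kirchner2017} proves a normal limit of sandwich form for independent Poisson innovations, assuming that the sample Gram matrix has an invertible limit. \citet{Nedenyi2015} studies least squares for subcritical multitype Galton--Watson processes. For general innovations, the moments of the stationary law are the subject of a separate argument: \citet{Kevei2021} bound the descendants of each cohort of immigrants, using uniform integrability and a power of the mean matrix. A proof along existing lines thus combines the existence theory of \citet{Latour1997}, a moment theorem, a limit theorem for least squares, and a treatment of the constraints. We know of no proof for the Add-MINAR estimators other than that of CHG. Its appendix is absent from the copy available to us, so our comparison is with the Lagrangian formulation and the results quoted in their main text.

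This paper makes three contributions. First, it gives a complete proof of about one page (Appendices~\ref{app:process} and~\ref{app:main}). Existence, ergodicity and moments all come from the single inequality \eqref{eq:moment}. In terms of its free parameters the ICLSE is an ordinary least squares estimator, so its error has the exact expression \eqref{eq:iclse}, with no multiplier to eliminate and no remainder to bound. Second, the paper shows that all the auxiliary matrices cancel from CHG's covariance formula. Third, it determines exactly when CHG's theorem is true. \emph{As printed, it is false whenever some autoregressive coefficient is nonzero.} We prove it with the conditional error covariance in place of the unconditional one, under a moment condition that is necessary and sufficient. Hence every case in which CHG's hypotheses allow a $\sqrt T$ limit law is covered.

The individual devices are not new. Monotone iteration from the infinite past goes back to \citet{Loynes1962}. Moment bounds for count autoregressions based on an affine bound for Poisson norms appear in \citet{Debaly2019}. Removing linear restrictions by reparametrization is the textbook treatment of restricted vector autoregressions \citep[Section~5.2]{Lutkepohl2005}. The necessity of the moment condition rests on the principle that a $\sqrt T$ limit law forces a finite variance over regeneration cycles \citep{Chen1999,Glynn2002}; we prove the case needed here.

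Section~2 recalls the model, and Section~3 derives exact formulas for the two estimation errors. Section~4 states the limit theorems and compares them with those of CHG. Section~5 concludes, and the proofs are in the Appendix.

\vspace{0.3cm}
\noindent{\it Notation.}
The symbols $\otimes$, $\odot$, $\vc$ and $\rho$ stand for the Kronecker product, the entrywise product, column stacking and the spectral radius. For an $m\times m$ matrix $\mb A$, the vector $\vc_m(\mb A)$ is $\vc(\mb A)$ with the diagonal entries omitted. We write $\diag(\mb v)$ for the diagonal matrix with diagonal $\mb v$, $\mb e_{m,k}$ for the $k$-th unit vector of $\mathbb R^m$, and $\|\cdot\|$ for the Euclidean norm. Without a subscript, $\I$ is the identity of order $mn$. Inequalities between vectors are coordinatewise, and $\mb Y\succ0$ means that $\mb Y$ is positive definite. If $\mb Y$ has full column rank, then $\mb Y^+=(\mb Y^\top\mb Y)^{-1}\mb Y^\top$.

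\section{Additive Matrix Integer-Valued Autoregressive Model}

\subsection{Thinning and Model Specification}

Let $\mb A\in\mathbb R_{\ge0}^{m\times m}$ and $\mb B\in\mathbb R_{\ge0}^{n\times n}$ have zero diagonals, let $\mb C\in\mathbb R_{\ge0}^{m\times n}$, and put
\[
\bPhi=(\phi_{i,j})=\I_n\otimes\mb A+\mb B\otimes\I_m+\diag(\vc(\mb C)).
\]
The following definition is CHG's Model (III), in the vectorized form of their equation (2.1).

\begin{definition}
Let $\mb E_t$, $t\in\mathbb Z$, be i.i.d.\ random matrices in $\mathbb N_0^{m\times n}$, and write $\beps_t=\vc(\mb E_t)$. Let the counting variables $\xi_{t,i,j,k}\sim\mathrm{Poisson}(\phi_{i,j})$ be independent of one another and of the $\mb E_t$. Define i.i.d.\ random maps of $\mathbb N_0^{mn}$ by
\[
f_t(\mb v)=\Bigl(\sum_{j=1}^{mn}\sum_{k=1}^{v_j}\xi_{t,i,j,k}\Bigr)_{1\le i\le mn}+\beps_t .
\]
A sequence $\{\X_t\}$ follows the Add-MINAR(1) model if $\x_t=\vc(\X_t)$ satisfies $\x_t=f_t(\x_{t-1})$.
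\end{definition}

Let $\F_t=\sigma(f_s:s\le t)$. We work throughout under the hypotheses of CHG:
\begin{itemize}
\item[\bf (I)] $\rho(\bPhi)<1$.
\item[\bf (II)] $\mb E_t$ has mean $\mb D$, and $\beps_t$ has a finite covariance matrix $\Sigma_{\mb E}\succ0$.
\end{itemize}
The entries of $\mb E_t$ may be dependent and need not be Poisson.

\subsection{Regression Representation}

Put $\ell=(m+n)^2$ and $p=\ell-m-n$. The free parameters form the vector
\[
\bth=\bigl(\vc_m(\mb A)^\top,\ \vc_n(\mb B^\top)^\top,\ \vc(\mb C)^\top,\ \vc(\mb D)^\top\bigr)^\top\in\mathbb R^p .
\]
Let $\bPsi=(\bPhi,\vc(\mb D))$. Because $\mb A$ and $\mb B$ have zero diagonals, the three summands of $\bPhi$ occupy disjoint positions. So each entry of $\bPsi$ is either identically zero or a single coordinate of $\bth$, and every coordinate occurs. Thus $\vc(\bPsi)=\R\bth$ for a fixed zero--one matrix $\R$ whose columns are nonzero and have disjoint supports. In particular, $\R$ has full column rank. Define
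\[
\z_t=\begin{pmatrix}\x_t\\1\end{pmatrix},\qquad
\G_t=\R^\top(\z_t\otimes\I),\qquad
\uu_{t+1}=\x_{t+1}-\bPsi\z_t .
\]
The model is then a linear regression:
\begin{equation}\label{eq:reg}
\x_{t+1}=\G_t^\top\bth+\uu_{t+1},\qquad
\G_t^\top\bth=\bPsi\z_t=\vc(\mb A\X_t+\X_t\mb B^\top+\mb C\odot\X_t+\mb D).
\end{equation}
The second identity is algebraic and holds for every $\bth\in\mathbb R^p$.

\section{Parameter Estimation}

Given $\X_1,\dots,\X_T$, both estimation errors can be written in terms of
\[
\hat\Q=\frac1{T-1}\sum_{t=1}^{T-1}\z_t\z_t^\top,\qquad
\hat{\mb s}=\frac1{T-1}\sum_{t=1}^{T-1}\z_t\otimes\uu_{t+1}.
\]
In this section $\hat\Q$ is taken to be invertible. We show in Appendix~\ref{app:main} that almost surely this holds for all large $T$. Otherwise the estimators may be defined arbitrarily.

\subsection{Projection Estimation Method}

The PROJ starts from the unrestricted least squares estimate $\hat\bPsi$ in the regression of $\x_{t+1}$ on $\z_t$. It estimates each coordinate of $\bth$ by averaging $\hat\bPsi$ over the positions that this coordinate occupies. In other words $\hat\bth_{\rm PROJ}=\R^+\vc(\hat\bPsi)$, and the normal equations for $\hat\bPsi$ give
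\begin{equation}\label{eq:proj}
\hat\bth_{\rm PROJ}-\bth=\R^+(\hat\Q^{-1}\otimes\I)\,\hat{\mb s}.
\end{equation}

\subsection{Iterative Conditional Least Squares Estimation}

By \eqref{eq:reg}, CHG's constrained problem (3.1) is the unconstrained minimization of
\[
\mathcal Q(\bvt)=\frac1{T-1}\sum_{t=1}^{T-1}\|\x_{t+1}-\G_t^\top\bvt\|^2,\qquad\bvt\in\mathbb R^p .
\]
Its Gram matrix is $\hat\J=\R^\top(\hat\Q\otimes\I)\R\succ0$. The minimizer $\hat\bth$ is therefore unique, and
\begin{equation}\label{eq:iclse}
\hat\bth-\bth=\hat\J^{-1}\R^\top\hat{\mb s}
=\hat\J^{-1}\frac1{T-1}\sum_{t=1}^{T-1}\G_t\uu_{t+1}.
\end{equation}

One sweep of CHG's algorithm minimizes $\mathcal Q$ over the free entries of $\mb A$, $\mb B$, $\mb C$ and $\mb D$ in turn. (Their update of $\mb D$ is printed with the factor $2/(T-1)$; the minimization gives $1/(T-1)$.) By the ICLSE we mean the limit of the sweeps, leaving the numerical stopping tolerance aside.

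\begin{proposition}\label{p:alg}
From any starting point in $\mathbb R^p$, the sweeps converge geometrically to $\hat\bth$.
\end{proposition}

This is the classical convergence of the block Gauss--Seidel method. A proof is included in Appendix~\ref{app:alg}.

\section{Theory}

Theorems~\ref{t:process}--\ref{t:iclse} are numbered like their counterparts in CHG. The first one describes the process. It contains their white noise theorem, and it also records the conditional covariance of the errors.

\begin{theorem}\label{t:process}
Under {\rm(I)} and {\rm(II)}, the model has a strictly stationary, ergodic, $\F_t$-adapted solution. Almost surely, any other solution coincides with it for all large $t$. For $q\in\{2,3\}$ it satisfies $\E\|\x_t\|^q<\infty$ whenever $\E\|\beps_t\|^q<\infty$. Moreover,
\begin{equation}\label{eq:cond}
\E(\uu_{t+1}\mid\F_t)=\mb 0,\qquad
\E(\uu_{t+1}\uu_{t+1}^\top\mid\F_t)=\V_t\coloneqq\diag(\bPhi\x_t)+\Sigma_{\mb E}.
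\end{equation}
Consequently $\bmu\coloneqq\E\x_t=(\I-\bPhi)^{-1}\vc(\mb D)$, the sequence $\{\uu_t\}$ is white noise with covariance $\Sigma_{\mb U}=\diag(\bPhi\bmu)+\Sigma_{\mb E}$, and $\Gamma_0\coloneqq\operatorname{Cov}(\x_t)\succ0$.
\end{theorem}

Theorem~\ref{t:process} is proved in Appendix~\ref{app:process}. All expectations below refer to the stationary solution. Since solutions eventually coincide, the limit theorems hold for any initial value. Put
\[
\Q=\E(\z_t\z_t^\top),\qquad \J=\E(\G_t\G_t^\top),\qquad
\mb y_t=\Gamma_0^{-1}(\x_t-\bmu),\qquad
\mb g_t=\begin{pmatrix}\mb y_t\\1-\bmu^\top\mb y_t\end{pmatrix}.
\]

\begin{theorem}\label{t:proj}
Under {\rm(I)} and {\rm(II)}, $\hat\bth_{\rm PROJ}\to\bth$ almost surely. If also $\E\|\beps_t\|^3<\infty$, then
\[
\sqrt T\,(\hat\bth_{\rm PROJ}-\bth)\xrightarrow{d}
\mathcal N\bigl(\mb 0,\ \R^+\,\E\{(\mb g_t\mb g_t^\top)\otimes\V_t\}\,(\R^+)^\top\bigr).
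\]
\end{theorem}

The marginals of this law are the four limits in CHG's Theorem~4.2, with two changes. Their matrix $\Xi=\Gamma_0^{-1}\otimes\Sigma_{\mb U}$ becomes $\E\{(\mb y_t\mb y_t^\top)\otimes\V_t\}$, and the covariance for $\mb D$ becomes $\E\{(1-\bmu^\top\mb y_t)^2\V_t\}$. We now state the main theorem.

\begin{theorem}\label{t:iclse}
Under {\rm(I)} and {\rm(II)}, $\J\succ0$ and $\hat\bth\to\bth$ almost surely. Suppose that
\begin{equation}\label{eq:M}
\E\tr(\G_t\V_t\G_t^\top)<\infty,
\end{equation}
which holds whenever $\E\|\beps_t\|^3<\infty$, and in particular for Poisson innovations. Then
\[
\sqrt T\begin{bmatrix}
\vc_m(\hat{\mb A}-\mb A)\\ \vc_n(\hat{\mb B}^\top-\mb B^\top)\\
\vc(\hat{\mb C}-\mb C)\\ \vc(\hat{\mb D}-\mb D)
\end{bmatrix}
\xrightarrow{d}\mathcal N\bigl(\mb 0,\ \J^{-1}\K\J^{-1}\bigr),
\qquad \K=\E(\G_t\V_t\G_t^\top).
\]
\end{theorem}

Theorems~\ref{t:proj} and~\ref{t:iclse} are proved together in Appendix~\ref{app:main}. The rest of this section compares them with the printed statements and is not used in their proofs.

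We first recall CHG's formula. The matrices $\mb\Pi_1=\E(\X_t\X_t^\top)$ and $\mb\Pi_2=\E(\X_t^\top\X_t)$ are positive definite because $\Gamma_0$ is. Set
\begin{gather*}
\mb M_1=\sum_{k=1}^m\frac{(\mb e_{m,k}\otimes\mb e_{m,k})(\mb\Pi_1^{-1}\mb e_{m,k}\otimes\mb e_{m,k})^\top}{(\mb\Pi_1^{-1})_{k,k}},\qquad
\mb M_2=\sum_{s=1}^n\frac{(\mb e_{n,s}\otimes\mb e_{n,s})(\mb e_{n,s}\otimes\mb\Pi_2^{-1}\mb e_{n,s})^\top}{(\mb\Pi_2^{-1})_{s,s}},\\
\W_t^\top=\bigl(\X_t^\top\otimes\I_m,\ \I_n\otimes\X_t,\ \diag(\x_t),\ \I\bigr),\qquad
\mb M=\operatorname{Blk-diag}(\mb M_1-\I_{m^2},\,\mb M_2-\I_{n^2},\,\I,\,\I),\\
\mb H=\mb M\,\E(\W_t\W_t^\top)-\operatorname{Blk-diag}\bigl(\mb M_1(\mb\Pi_1\otimes\I_m),\,\mb M_2(\I_n\otimes\mb\Pi_2),\,\mb 0,\,\mb 0\bigr).
\end{gather*}
Let $\mb S\in\mathbb R^{\ell\times p}$ be obtained from $\I_\ell$ by deleting the columns that correspond to the diagonal entries of $\mb A$ and $\mb B^\top$. CHG's reduced matrix $(\mb H^\top)^*$ is $(\mb H\mb S)^\top$. For an $\ell\times\ell$ matrix $\Omega$, define
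\[
\mathcal X(\Omega)=(\mb H\mb S)^+\,\mb M\,\Omega\,\mb M^\top\bigl((\mb H\mb S)^+\bigr)^\top .
\]
CHG's Theorem~4.3 claims that {\rm(I)} and {\rm(II)} imply
\begin{equation}\label{eq:printed}
\sqrt T\,(\hat\bth-\bth)\xrightarrow{d}
\mathcal N\bigl(\mb 0,\ \mathcal X(\E(\W_t\Sigma_{\mb U}\W_t^\top))\bigr).
\end{equation}

\begin{proposition}\label{p:cancel}
Under {\rm(I)} and {\rm(II)}, $\mb S^\top\W_t=\G_t$, the matrix $\mb H\mb S$ has full column rank, and
$\mathcal X(\Omega)=\J^{-1}\mb S^\top\Omega\,\mb S\J^{-1}$ for every $\Omega$.
\end{proposition}

The proof is in Appendix~\ref{app:cancel}. The covariance in Theorem~\ref{t:iclse} is therefore $\mathcal X(\E(\W_t\V_t\W_t^\top))$, which is CHG's formula with the one symbol $\Sigma_{\mb U}$ changed to $\V_t$. The next result shows that both this change and the moment condition are forced.

\begin{proposition}\label{p:sharp}
Assume {\rm(I)} and {\rm(II)}.
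\begin{itemize}
\item[\rm(a)] Under \eqref{eq:M}, the covariance in \eqref{eq:printed} equals $\J^{-1}\K\J^{-1}$ if and only if $\bPhi=\mb 0$.
\item[\rm(b)] If $\bPhi$ has no zero column, then \eqref{eq:M} is equivalent to $\E\|\beps_t\|^3<\infty$.
\item[\rm(c)] If \eqref{eq:M} fails, then $\sqrt T(\hat\bth-\bth)$ is not bounded in probability.
\end{itemize}
Hence \eqref{eq:printed} holds if and only if $\mb A$, $\mb B$ and $\mb C$ all vanish.
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The size of the discrepancy can be computed by hand.

\begin{example}\label{ex}
Take any $m$ and $n$. Let $\mb A$ and $\mb B$ vanish, let every entry of $\mb C$ be $1/2$, and let the innovations be independent $\mathrm{Poisson}(1)$ variables. The cells evolve independently, and $x_{t+1,i}$ is conditionally Poisson with mean $1+x_{t,i}/2$. Each cell has mean $2$. Its variance $\gamma$ and third central moment $\kappa$ satisfy
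\[
\gamma=2+\gamma/4,\qquad \kappa=2+3\gamma/4+\kappa/8,
\]
so $\gamma=8/3$ and $\kappa=32/7$. Choose $\mb h\in\mathbb R^p$ with $\G_t^\top\mb h=\mb e_{mn,i}(x_{t,i}-2)/\gamma$. By independence of the cells, $\bvt^\top\J\mb h$ is the coordinate of $\bvt$ that represents the $i$-th entry of $\vc(\mb C)$. Thus $\mb h$ is the corresponding column of $\J^{-1}$, and the ICLSE of this entry has asymptotic variance
\[
\mb h^\top\K\mb h=\frac{\E\{(x_{t,i}-2)^2(1+x_{t,i}/2)\}}{\gamma^2}
=\frac2\gamma+\frac{\kappa}{2\gamma^2}=\frac{15}{14}.
\]
Theorem~\ref{t:proj} gives the same value for the PROJ. Both of CHG's formulas give $2/\gamma=3/4$.
\end{example}

In this example a nominal $95\%$ interval based on the printed variance has asymptotic coverage of about $90\%$. When $m=n=1$ the algorithm starts at the minimizer, so the discrepancy cannot be attributed to the stopping rule.

\section{Conclusion}

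In its free parameters, the Add-MINAR model is a linear regression with stationary ergodic martingale difference errors. One moment inequality constructs the process, and the normal equations then give the limit laws of both estimators. Strong consistency holds under exactly the hypotheses of CHG. The ICLSE has a $\sqrt T$ normal limit precisely under \eqref{eq:M}, and its covariance must be formed with the conditional covariance $\V_t$. The point estimates are unaffected by this correction, but standard errors and tests are affected.

\appendix
\section{Appendix: Proofs}

Two classical theorems are used. Let $\{\boldsymbol\eta_t\}$ be a strictly stationary ergodic sequence of integrable random vectors.
\begin{itemize}
\item \emph{Ergodic theorem.} $T^{-1}\sum_{t=1}^T\boldsymbol\eta_t\to\E\boldsymbol\eta_1$ almost surely.
\item \emph{Martingale central limit theorem} \citep{Billingsley1961,Ibragimov1963}. If the $\boldsymbol\eta_t$ are square integrable martingale differences, then $T^{-1/2}\sum_{t=1}^T\boldsymbol\eta_t\xrightarrow{d}\mathcal N(\mb 0,\E\boldsymbol\eta_1\boldsymbol\eta_1^\top)$. The vector form follows from the scalar one by the Cram\'er--Wold device.
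\end{itemize}

\subsection{Proof of Theorem~\ref{t:process}}\label{app:process}

Put $\x_t^{(0)}=\mb 0$ and $\x_t^{(k+1)}=f_t(\x_{t-1}^{(k)})$. The maps $f_t$ preserve order, so $\x_t^{(k)}$ is nondecreasing in $k$. Fix $q\in\{2,3\}$ with $\E\|\beps_t\|^q<\infty$; by (II), $q=2$ always qualifies. Let $\mb r_k$ be the vector of $L^q$ norms of the coordinates of $\x_t^{(k)}$, which does not depend on $t$.

Given $\F_{t-1}$, the coordinates of $\x_t^{(k+1)}-\beps_t$ are Poisson with mean vector $\bPhi\x_{t-1}^{(k)}$. A $\mathrm{Poisson}(\lambda)$ variable has second moment $\lambda^2+\lambda\le(\lambda+1)^2$ and third moment $\lambda^3+3\lambda^2+\lambda\le(\lambda+1)^3$. Minkowski's inequality therefore gives
\begin{equation}\label{eq:moment}
\mb r_{k+1}\le\bPhi\mb r_k+\mb b,\qquad b_i=1+(\E\varepsilon_{t,i}^q)^{1/q}.
\end{equation}
Hence $\mb r_k\le\sum_{j\ge0}\bPhi^j\mb b$, which is finite by (I). By monotone convergence, $\x_t=\lim_k\x_t^{(k)}$ lies in $L^q$. A convergent sequence of integer vectors is eventually constant, so $\x_t=f_t(\x_{t-1})$. This solution is a fixed measurable function of the i.i.d.\ sequence $(f_t,f_{t-1},\dots)$, and so it is adapted, stationary and ergodic.

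For a fixed $\mb v\in\mathbb N_0^{mn}$, the difference $f_t\circ\dots\circ f_1(\mb v)-f_t\circ\dots\circ f_1(\mb 0)$ is a nonnegative integer vector with mean $\bPhi^t\mb v$. These means are summable, so almost surely the difference vanishes for all large $t$. There are countably many $\mb v$, and thus all solutions eventually coincide.

Given $\F_t$, the vector $\x_{t+1}-\beps_{t+1}$ has independent Poisson coordinates with mean vector $\bPhi\x_t$ and is independent of $\beps_{t+1}$. This proves \eqref{eq:cond}. Taking expectations gives $\bmu$ and $\Sigma_{\mb U}$, and shows that $\uu_{t+1}$ is uncorrelated with the past. Finally, $\Gamma_0=\bPhi\Gamma_0\bPhi^\top+\diag(\bPhi\bmu)+\Sigma_{\mb E}\succ0$. \qed

\subsection{Proof of Theorems~\ref{t:proj} and~\ref{t:iclse}}\label{app:main}

Since $\Gamma_0\succ0$, no nonzero affine function of $\x_t$ vanishes almost surely. So $\Q\succ0$, and $\J=\R^\top(\Q\otimes\I)\R\succ0$. The vectors $\z_t\otimes\uu_{t+1}$ are stationary and ergodic, and they are integrable by the Cauchy--Schwarz inequality. By \eqref{eq:cond} they are martingale differences. The ergodic theorem gives $\hat\Q\to\Q$, $\hat\J\to\J$ and $\hat{\mb s}\to\mb 0$ almost surely. By \eqref{eq:proj} and \eqref{eq:iclse}, both estimators are strongly consistent.

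The martingale differences $\G_t\uu_{t+1}$ have conditional covariance $\G_t\V_t\G_t^\top$. Under \eqref{eq:M} they are therefore square integrable with covariance $\K$. The martingale central limit theorem and Slutsky's lemma, applied to \eqref{eq:iclse}, give the limit in Theorem~\ref{t:iclse}.

Suppose now that $\E\|\beps_t\|^3<\infty$. The conditional covariance of $\z_t\otimes\uu_{t+1}$ is $(\z_t\z_t^\top)\otimes\V_t$. Its entries are polynomials of degree at most three in $\x_t$, so they are integrable by Theorem~\ref{t:process}. This implies \eqref{eq:M}, and it also gives $\sqrt T\,\hat{\mb s}\xrightarrow{d}\mathcal N(\mb 0,\E\{(\z_t\z_t^\top)\otimes\V_t\})$. Theorem~\ref{t:proj} follows from \eqref{eq:proj} and Slutsky's lemma, because
\[
\Q\mb g_t=\begin{pmatrix}\Gamma_0+\bmu\bmu^\top&\bmu\\ \bmu^\top&1\end{pmatrix}
\begin{pmatrix}\mb y_t\\1-\bmu^\top\mb y_t\end{pmatrix}=\z_t,
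\]
that is, $\Q^{-1}\z_t=\mb g_t$. \qed

\subsection{Proof of Proposition~\ref{p:alg}}\label{app:alg}

Give $\mathbb R^p$ the inner product defined by $\hat\J$. Then $\mathcal Q(\bvt)-\mathcal Q(\hat\bth)$ is the squared length of the error $\bvt-\hat\bth$. Minimizing over one block projects the error onto the orthogonal complement of that block's coordinate subspace. A sweep is thus a product of four orthogonal projections. If it preserves the length of a vector, then each projection in turn fixes that vector. The vector is then orthogonal to all four subspaces, and so it is zero. By compactness of the unit sphere, the product has operator norm less than one. \qed

\subsection{Proof of Proposition~\ref{p:cancel}}\label{app:cancel}

By \eqref{eq:reg}, $\W_t^\top\mb S\bvt=\G_t^\top\bvt$ for every $\bvt$. Hence $\G_t=\mb S^\top\W_t$ and $\J=\mb S^\top\E(\W_t\W_t^\top)\mb S$.

In the first block, the deleted coordinates are $\mb d_k=\mb e_{m,k}\otimes\mb e_{m,k}$. The definition of $\mb M_1$ gives
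\[
\mb M_1(\mb\Pi_1\otimes\I_m)=\sum_k\frac{\mb d_k\mb d_k^\top}{(\mb\Pi_1^{-1})_{k,k}},\qquad
\mb M_1\mb d_k=\mb d_k,\qquad
\operatorname{range}(\mb M_1)\subseteq\operatorname{span}\{\mb d_1,\dots,\mb d_m\},
\]
and the analogous facts hold for $\mb M_2$. In the same order, these three facts imply
\[
\mb H\mb S=\mb M\,\E(\W_t\W_t^\top)\mb S,\qquad
\mb M=\mb M\mb S\mb S^\top,\qquad
\mb S^\top\mb M\mb S\ \text{is diagonal with entries }\pm1 .
\]
The first two give $\mb H\mb S=\mb M\mb S\J$, which has full column rank by the third. It follows that $\mb M=(\mb H\mb S)\J^{-1}\mb S^\top$, and so $(\mb H\mb S)^+\mb M=\J^{-1}\mb S^\top$. \qed

\subsection{Proof of Proposition~\ref{p:sharp}}\label{app:sharp}

(a) By Proposition~\ref{p:cancel}, the covariance in \eqref{eq:printed} is $\J^{-1}\K_0\J^{-1}$ with $\K_0=\E(\G_t\Sigma_{\mb U}\G_t^\top)$. If $\bPhi=\mb 0$, then $\V_t=\Sigma_{\mb U}$, so \eqref{eq:M} holds and $\K=\K_0$. Suppose that $\bPhi\ne\mb 0$. Let $\mb h_1$ be $\bth$ with its $\mb D$ block set to zero, and let $\mb h_2$ have ones in the $\mb D$ block and zeros elsewhere. Then $\G_t^\top\mb h_1=\bPhi\x_t$, and $\G_t^\top\mb h_2$ is the vector of ones. Since $\V_t-\Sigma_{\mb U}=\diag(\bPhi(\x_t-\bmu))$,
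\[
\mb h_1^\top(\K-\K_0)\mb h_2=\E\{(\bPhi\x_t)^\top\bPhi(\x_t-\bmu)\}=\tr(\bPhi\Gamma_0\bPhi^\top)>0 .
\]

(b) One direction is part of Theorem~\ref{t:iclse}. For the other, \eqref{eq:M} and $\x_t\ge\beps_t\ge\mb 0$ give
\[
\infty>\mb h_1^\top\K\mb h_1\ge\E(\bPhi\x_t)_i^3\ge\phi_{i,j}^3\,\E\varepsilon_{t,j}^3\qquad\text{for all }i,j.
\]
For each $j$, choose $i$ with $\phi_{i,j}>0$.

(c) Suppose that $\sqrt T(\hat\bth-\bth)$ is bounded in probability. Let $\zeta_t$ be a fixed coordinate of $\G_{t-1}\uu_t$. It is an integrable martingale difference and a function of $(\x_{t-1},\x_t)$. To obtain \eqref{eq:M} it suffices to show that $\E\zeta_1^2<\infty$. Put $Y_k=\zeta_1+\dots+\zeta_k$. By \eqref{eq:iclse}, stationarity and $\hat\J\to\J$, the sequence $Y_k/\sqrt k$ is bounded in probability.

The process $\{\x_t\}$ is a stationary ergodic Markov chain on a countable set, so it is irreducible and positive recurrent on the support of its marginal law. Fix a state $\mb o$ with $\pi=\PP(\x_0=\mb o)>0$. Let $\PP_o$ denote probability conditional on $\x_0=\mb o$, and let $\tau=\min\{t\ge1:\x_t=\mb o\}$. The expected number of visits to a state $\mb v$ during $0\le t<\tau$ is $\PP(\x_0=\mb v)/\pi$ \citep[Section~1.7]{Norris1997}. Hence, for every $g\ge0$,
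\begin{equation}\label{eq:cycle}
\E_o\sum_{t=1}^{\tau}g(\x_{t-1},\x_t)=\frac1\pi\,\E g(\x_0,\x_1).
\end{equation}
In particular $\E_o\tau=1/\pi$.

Since $\PP_o\le\PP/\pi$, there is an $L>0$ with $\PP_o(|Y_k|>L\sqrt k)\le1/8$ for all $k$. For $N\ge2$ put
\[
r=1-\frac1N,\qquad \omega=\frac1{4L\sqrt N},\qquad
\chi=\frac1N\sum_{k\ge0}r^k\,\E_oe^{\mathrm i\omega Y_k}.
\]
We have $|1-\E_oe^{\mathrm i\omega Y_k}|\le1/4+\omega L\sqrt k$. The weights $r^k/N$ form a probability distribution with mean $N-1$, so Jensen's inequality gives $|1-\chi|\le1/2$. Splitting the sum at $\tau$ and using the strong Markov property, we get
\[
\chi\,\bigl(1-\E_o\{r^\tau e^{\mathrm i\omega Y_\tau}\}\bigr)
=\frac1N\,\E_o\sum_{k=0}^{\tau-1}r^ke^{\mathrm i\omega Y_k}.
\]
The right side has modulus at most $1/(N\pi)$, and $|\chi|\ge1/2$. Therefore
\[
N\,\E_o\{r^\tau(1-\cos\omega Y_\tau)\}
\le N\operatorname{Re}\bigl(1-\E_o\{r^\tau e^{\mathrm i\omega Y_\tau}\}\bigr)\le\frac2\pi .
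\]
As $N\to\infty$, Fatou's lemma yields $\E_oY_\tau^2\le64L^2/\pi$.

By \eqref{eq:cycle}, $\sum_{t=1}^{\tau}|\zeta_t|$ is integrable under $\PP_o$. It dominates the martingale $Y_{k\wedge\tau}$, so $Y_{k\wedge\tau}=\E_o(Y_\tau\mid\F_k)$ and $\E_oY_{k\wedge\tau}^2\le\E_oY_\tau^2$. Orthogonality of the increments and \eqref{eq:cycle} now give
\[
\E\zeta_1^2=\pi\,\E_o\sum_{t=1}^\tau\zeta_t^2
=\pi\lim_{k\to\infty}\E_oY_{k\wedge\tau}^2\le64L^2 .
\]
This proves (c).

Finally, if \eqref{eq:printed} holds, then (c) gives \eqref{eq:M}, and Theorem~\ref{t:iclse} together with (a) forces $\bPhi=\mb 0$. Conversely, if $\bPhi=\mb 0$, then \eqref{eq:M} holds and $\K=\K_0$, so Theorem~\ref{t:iclse} gives \eqref{eq:printed}. \qed

\end{document}
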